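# Polylogarithmic Algorithms for Networked Rent-or-Buy from Soft Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a generalization of Ski Rental in which $n$ interacting objects are placed on a network of $m$ sites. The objects pay arbitrary time-varying rents, pay to communicate, and pay to move. We show how to turn soft predictions of the optimal placement into decisions, and we bound the effect of prediction errors. We then show that the algorithm can generate adequate predictions itself. The result is an $O(\log m\,\log^5(nm))$-competitive randomized algorithm for every network and every request sequence. When sites have capacities, we obtain a polylogarithmic ratio on every network using polylogarithmically larger capacities.

## 1 Introduction

An online algorithm has to act before it knows whether its action will pay off. It can rely on a learned forecast, which may be wrong. It can also rely on competitive analysis, which protects against every future.

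In Ski Rental these two approaches fit together closely. Kodialam [1] gives the skier a *soft* prediction, namely the probability that the offline optimum rents, and derives a randomized strategy for each such probability. The least favourable prediction gives back the classical worst-case ratio $e/(e-1)$ of [2]. This suggests that a good way of using soft predictions could also solve a problem in the worst case.

In applications such as cloud computing, rent-or-buy decisions are coupled. Moving one process to a cheaper site may separate it from the processes it talks to, and these may then have to move as well. In this paper we carry the soft-prediction approach through for such systems.

### 1.1 Prior Work & Our Contribution

Ski Rental has been studied with point predictions [3], calibrated predictions [4] and distributional predictions [5]. The closest work to ours in method is that of Kesselheim, Molinaro, Patton and Singla [6]. They obtain worst-case guarantees for covering, load balancing and matching by following the posterior of the offline optimum and applying minimax.

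Our problem is the online version, with movement costs, of Kleinberg and Tardos's metric labeling [7]. For one object it is a metrical task system [8], whose worst-case randomized ratio is $\Theta(\log^2 m)$ [9,10]. Applying this to all $m^n$ placements gives only $O(n^2\log^2 m)$. The version with capacities is known as online graph embedding. It has been studied on particular networks: equal clusters [11,12], the line [13] and the star [14]. We know of no polylogarithmic bound for general networks, with or without capacities, and we prove both.

The main obstacle is that predictions fluctuate. Rounding each one afresh pays for every fluctuation. Letting each object ignore small changes separates objects that ought to stay together. In Sections 2 and 2.1 we build a *tracker* that suppresses fluctuations while expanding pairwise distances by only a constant factor. Section 2.2 turns it into a strategy, and Section 2.3 treats prediction errors and removes the predictor. Section 2.4 adds capacities, and Section 2.5 gives lower bounds.

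We use tree embeddings [15], exponential clocks [16], the convex clustering map [17] and defensive forecasting [18,19]. Our telescoping sum over scales resembles the routing scheme of [20]. Our treatment of capacities is related to the offline rounding in [21].

### 1.2 The Placement Problem

Let $V$ be a set of $n$ objects, and let $(M,d)$ be a metric space of $m\ge2$ sites with minimum distance $1$ and diameter $\Delta$. An initial placement $X_0:V\to M$ is given. At time $t$ the adversary reveals finite rents $f_t(v,a)\ge0$ and traffic $\omega_t(u,v)\ge0$. The algorithm then chooses $X_t$. Its cost is the sum of

$$\mathrm{Rent}(X)=\sum_{t,v}f_t(v,X_t(v)),\qquad \mathrm{Comm}(X)=\sum_{t,u,v}\omega_t(u,v)\,d(X_t(u),X_t(v)),$$

$$\mathrm{Move}(X)=\sum_{t,v}d(X_{t-1}(v),X_t(v)).$$

Any other common price per unit of movement is obtained by scaling the requests. Ski Rental has one object and two sites, "renting" and "owning".

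In the capacitated problem, site $a$ may hold at most $k_a$ objects. An algorithm has *augmentation* $\xi$ if it always keeps at most $\xi k_a$ objects there. The initial placement and the optimum respect the original capacities.

### 1.3 The Competitive Ratio

An algorithm is $R$-competitive if $\mathbb E[\mathrm{ALG}]\le R\cdot\mathrm{OPT}+\beta$ for every request sequence fixed in advance. The constant $\beta$ does not depend on the sequence.

**Theorem 1.** *Without capacities, there is a randomized online algorithm such that, for every request sequence and every offline solution $X$,*

$$\mathbb E[\mathrm{ALG}]\le 2\,\mathrm{Rent}(X)+O(\log m)\,\mathrm{Comm}(X)+O(\log m\,\log^5(nm))\,\mathrm{Move}(X)+\beta .$$

*Step $t$ uses a number of real operations and convex quadratic programs that is polynomial in $n,m,t,\Delta$ and the largest request coefficient.*

**Theorem 2.** *For every network and all capacities, there is a $\log^{O(1)}(nm\Delta)$-competitive randomized algorithm with augmentation $O(\log^2(nm\Delta))$.*

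Neither algorithm needs an external predictor. We make no running-time claim for Theorem 2. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $C$ is an absolute constant that may change from line to line.

### 1.4 Reducing the Network to a Tree

By [15], we can efficiently sample a rooted tree with leaf set $M$ and weights $D_A$ on its internal nodes, with the following properties. Weights at least halve from parent to child. If $d_T(a,b)$ is the weight of the lowest common ancestor of $a\ne b$, then

$$d_T\ge d\quad\text{and}\quad\mathbb E\,d_T\le O(\log m)\,d.$$

We may assume that internal nodes have at least two children and that all weights lie in $[1,O(\Delta)]$. It therefore suffices to work on a fixed tree. We identify each node with its set of leaves.

Objects will descend the tree using *clocks*. Given independent unit exponentials $E_i$ and a nonzero vector $y\ge0$, select the index minimizing $E_i/y_i$. This is $i$ with probability $y_i/\|y\|$.

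Suppose two vectors $y,y'$ share their clocks. Both select $i$ if $E_i/(y_i\wedge y_i')<E_j/(y_j\vee y_j')$ for all $j\ne i$. This event has probability at least $(y_i\wedge y'_i)/\|y\vee y'\|$. Summing over $i$ gives

$$\Pr[\text{the selections differ}]\le\frac{\|y-y'\|}{\max(\|y\|,\|y'\|)}.\tag{1}$$

## 2 Finding a Competitive Strategy with Information

Write $v_s$ for the pair $(v,s)$, to be read as "the place where the offline solution keeps $v$ at time $s$". Let $P_t=\{\bot\}\cup\{v_s:v\in V,\ s\le t\}$.

A *soft prediction* is a pair $\pi_t=(\rho_t,F_t)$, where $\rho_t$ is a pseudometric on $P_t$ with values in $[0,1]$, and $F_t:P_t\to[-1,1]^K$ satisfies

$$F_t(\bot)=0,\qquad \|F_t(x)-F_t(y)\|\le2\rho_t(x,y).$$

For example, suppose the input is random and each point $x$ has a hidden vector $G_x$ with $\|G_x\|\le 1$ and $G_\bot=0$. Conditioning on the first $t$ requests gives $\rho_t(x,y)=\Pr_t[G_x\ne G_y]$ and $F_t(x)=\mathbb E_tG_x$. We call such predictions *correct*.

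For quantities $U,U'$ accumulated up to time $T$, write $U\preceq U'$ if, for all $T$,

$$U\le U'+\sum_{t=1}^T\langle H_{t-1},\pi_t-\pi_{t-1}\rangle.\tag{2}$$

Here $H_t$ is a linear functional on the entries of $\pi_t$ that is computed from $\pi_0,\dots,\pi_t$. For correct predictions the sum in (2) has mean zero.

Fix an integer $\lambda\ge C_0\ln(2nK)$, with $C_0$ a large constant. All functionals $H_t$ used below are explicit and have norm polynomial in $n,K,2^\lambda$, independently of $t$. Put

$$\tau=2^{-\lambda/2},\qquad \mathcal D=n\lambda+\sum_{t,v}\rho_t(v_{t-1},v_t),\qquad \mathrm{Var}(q)=\sum_{t,v}\|q_t(v)-q_{t-1}(v)\|.$$

**Proposition (the tracker).** *A deterministic online rule turns any sequence of soft predictions into vectors $q_t(v)\in\mathbb R_+^K$ and $r_t(v)\in\mathbb R_+^{P_t}$ such that:*

- **(T1)** *$q_t(v)\le F_t(v_t)_+$ in every coordinate, and $\|F_t(v_t)_+-q_t(v)\|\le\rho_t(v_t,\bot)/\lambda+\tau$.*
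- **(T2)** *$\|q_t(u)-q_t(v)\|\le C\rho_t(u_t,v_t)$, and $\mathrm{Var}(q)\preceq C\lambda^5\mathcal D$.*
- **(T3)** *$\|r_t(v)\|\ge\|q_t(v)\|-\tau$, and $r_t(v)$ is supported within distance $\|q_t(v)\|/\lambda$ of $v_t$. Moreover, $\|r_t(u)-r_t(v)\|\le C\lambda^2\rho_t(u_t,v_t)$ and $\mathrm{Var}(r)\preceq C\lambda^8\mathcal D$.*

The vectors $r$ are needed only for capacities.

The tracker writes $F(v_t)$ as a telescoping sum over centers at increasing scales and updates each difference lazily. Nearby objects use almost the same centers, so they inherit almost the same errors.

Let $\delta_j=2^{j-\lambda}$ for $0\le j\le\lambda+1$, and let $\eta=c/\lambda$ for a small constant $c$. The constants that multiply $\eta$ below do not depend on $c$. We drop the time index when possible.

**Centers.** For $0\le j\le\lambda$, object $v$ has an anchor $o_j(v)$, initially $v_0$. It is reset to $v_t$ whenever $\rho_t(v_t,o_j(v))>\delta_j$. We write $g=g(v)=o_0(v)$.

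Let $Q=2n\lambda$. For $1\le j\le\lambda$, the multiset $\mathcal C_j$ starts with the $n$ anchors and $Q2^\lambda$ copies of $\bot$. Every new anchor of scale $j$ is added to it. If it has more than $Q$ elements other than $\bot$, we *purge* it by deleting all former anchors. Thus $|\mathcal C_j|\le e^\lambda/2$.

**Lazy copies.** For a real quantity $Y$ we store a value $s$, initially equal to $Y$. We reset $s$ to $Y$ whenever $|Y-s|$ exceeds a tolerance $\theta$. At each scale $i\ge1$ we do this for two kinds of quantity, and the copies are shared by all objects.

- For $Y=\rho(x,w)-\rho(y,w)$, the tolerance is $\theta=\eta\delta_i$ and the copy is $[Y]_i=s$.
- For each coordinate $Y$ of $F(x)-F(y)$, the tolerance is $\theta=(\eta/\lambda)(|s|+\delta_i/K)$ and the copy is $[Y]_i=s-\theta\le Y$. If $x=y$, the copy is $0$.

**Distributions over centers.** Let $\mu_0(v)=\nu_0(v)$ be the point mass at $g$. For $j=1,\dots,\lambda$ in turn, and for each point $w$, define

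$$e_j(v,w)=\mathbb E\sum_{i=1}^j\big[\rho(x_{i-1},w)-\rho(x_i,w)\big]_i ,\tag{3}$$

where $x_i\sim\nu_i(v)$ independently for $i<j$, and $x_j=w$. Let $\mu_j(v)$ be the distribution on $\mathcal C_j$ proportional to $\exp(-e_j(v,w)/\delta_j)$. Let $\nu_j(v)$ be the normalization of $(\mu_j(v)-e^{-\lambda})_+$.

This trimming removes at most half the mass. Hence $\nu_j\le2\mu_j$, and the map $\mu_j\mapsto\nu_j$ is $4$-Lipschitz.

Finally, with $x_i\sim\nu_i(v)$ independently for $i\le\lambda$ and $x_{\lambda+1}=\bot$, put

$$\widetilde F(v)=\mathbb E\sum_{i=1}^{\lambda+1}\big[F(x_{i-1})-F(x_i)\big]_i.\tag{4}$$

Without the brackets, (3) and (4) would equal $\rho(g,w)$ and $F(g)$. We obtain $q$ and $r$ by a small correction at the end of the analysis.

### 2.1 Analysis of the Tracker

**Accuracy.** By (3), $|e_j(v,w)-\rho(g,w)|\le2\eta\delta_j\le\delta_j$. The center $o_j(v)$ lies within $2\delta_j$ of $g$. Therefore

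$$\mu_j(v,w)\le \frac{e^2\,e^{-\rho(g,w)/\delta_j}}{Z_j},\qquad Z_j:=\sum_{w\in\mathcal C_j}e^{-\rho(g,w)/\delta_j}\ge e^{-2}.\tag{5}$$

In particular, $\nu_j(v)$ is supported within $2\lambda\delta_j$ of $g$. Every pair used at scale $i$ in (4) thus has $\|F(x_{i-1})-F(x_i)\|\le8\lambda\delta_i$. Its tolerances sum to at most $C\eta\delta_i$, and so do its errors.

Put $L=\rho(v_t,\bot)$. If $j\ge1$ and $\delta_j\ge L$, the copies of $\bot$ carry all but $C\delta_0$ of $\nu_j(v)$. The pair $(\bot,\bot)$ has no error. Summing over scales gives

$$\widetilde F(v)\le F(g),\qquad \|F(g)-\widetilde F(v)\|\le C\eta(L+\delta_0).\tag{6}$$

**Nearby objects.** Let $\varrho=\rho(g(u),g(v))+\delta_0$. We claim that

$$\|\mu_j(u)-\mu_j(v)\|\le4\varrho/\delta_j.\tag{7}$$

This holds for $j=0$. Suppose it holds below $j$. The exact parts of (3) for $u$ and $v$ differ by at most $\varrho$. Their errors are averages of the same numbers under different product distributions. Hence

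$$|e_j(u,w)-e_j(v,w)|\le\varrho+\sum_{i\le j}\eta\delta_i\Big(\frac{16\varrho}{\delta_{i-1}}+\frac{16\varrho}{\delta_i}\Big)\le2\varrho .$$

Changing every exponent by at most $z$ changes a normalized exponential distribution by at most $2z$ in norm. This proves (7). The same computation applied to (4) gives

$$\|\widetilde F(u)-\widetilde F(v)\|\le C\varrho\le C(\rho(u_t,v_t)+\delta_0).\tag{8}$$

**Movement of anchors.** Let $o,o'$ be an anchor of $v$ at times $t-1$ and $t$. Whether or not it is reset,

$$\rho_t(o,o')+\rho_t(o',v_t)=\rho_t(o,v_t)\le\rho_{t-1}(o,v_{t-1})+(\rho_t-\rho_{t-1})(o,v_{t-1})+\rho_t(v_{t-1},v_t).$$

We sum this over $t$ and $v$. Each purge requires at least $n\lambda$ new resets, so at every scale $j$,

$$\sum_{t,v}\rho_t(o,o')\preceq\mathcal D,\qquad \delta_j\cdot\#\text{resets}\preceq\mathcal D,\qquad n\lambda\delta_j\cdot\#\text{purges}\preceq\mathcal D.\tag{9}$$

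**Movement of lazy copies.** Put $R_j=\delta_j\mathrm{Var}(\mu_j)$ and $R_{\lambda+1}=0$. By (9), $R_0\preceq2\mathcal D$.

For each object we consider the following families of tuples $b$, with weights $W(b)$ and quantities $Y_b$ copied at scale $i$. Here $\mathcal C_0=\{g\}$, $\mathcal C_{\lambda+1}=\{\bot\}$, and $\nu_{\lambda+1}$ is the point mass at $\bot$.

| Family | Tuples $b$ | Weights $W$ | $Y_b$ |
|---|---|---|---|
| $(i,j)$, $1\le i<j\le\lambda$ | $(x,y,w)\in\mathcal C_{i-1}\times\mathcal C_i\times\mathcal C_j$ | $\nu_{i-1}\otimes\nu_i\otimes\mu_j$ | $\rho(x,w)-\rho(y,w)$ |
| $(i,j)$, $1\le i=j\le\lambda$ | $(x,w)\in\mathcal C_{j-1}\times\mathcal C_j$ | $\nu_{j-1}\otimes\mu_j$ | $\rho(x,w)$ |
| $(i)$, $1\le i\le\lambda+1$ | $(x,y)\in\mathcal C_{i-1}\times\mathcal C_i$ | $\nu_{i-1}\otimes\nu_i$ | $F(x)-F(y)$ |

Write $\partial$ for the change from time $t-1$ to time $t$. We will show that each family satisfies

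$$N:=\sum_{t,v,b}W_{t-1}(b)\,\|\partial[Y_b]_i\|\preceq \frac{C\lambda^3}{\eta}\mathcal D+C\eta(R_{i-1}+R_i+R_j),\tag{10}$$

with $R_j$ omitted for the last kind of family.

First consider one coordinate, with current tolerance $\theta$. Let $U(z)=z^2/\theta$ for $|z|\le\theta$, and $U(z)=2|z|-\theta$ otherwise. Let $U_t$ be $U(Y-s)$ after step $t$, so that $0\le U_t\le\theta$. A reset at discrepancy $z$ releases $U(z)\ge|z|$ and moves the copy by at most $2|z|$. Taylor's inequality therefore gives

$$\tfrac12|\partial[Y]_i|\le U_{t-1}-U_t+U'_{t-1}\,\partial Y+4\min\big((\partial Y)^2/\theta,|\partial Y|\big),$$

where $\theta$ and the slope $U'$ are taken at time $t-1$.

Multiply by $W_{t-1}(b)$ and sum. The terms $U'\partial Y$ have the form allowed in (2). Summation by parts bounds the differences of $U$ by $\sum(\partial W)_+U_t$. When $W_t(b)>0$, the tolerances of $Y_b$ sum to at most $C\eta\delta_i$. This contribution is therefore at most the last term of (10).

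To bound the remaining terms, let $z_b$ be the sum of $\rho(g,x)/\delta_l$ over the components $x$ of $b$, where $l$ is the scale of the component. The triangle inequality gives $\|Y_b\|\le2\delta_iz_b$. Let $\zeta=\delta_i$ for scalar families and $\zeta=\delta_i/K$ for vector families, and define

$$\psi(y)=(|y|+\zeta)\ln(1+|y|/\zeta)-|y|.$$

Let $\Psi$ be the sum of $\psi$ over coordinates. On $[-2,2]$ we have $|\psi'|\le\lambda$, so $0\le\Psi(Y_b)\le2\lambda\delta_iz_b$.

Since $\psi''(y)=1/(|y|+\zeta)$, integration gives

$$\psi(Y+\partial Y)-\psi(Y)-\psi'(Y)\partial Y\ge\tfrac14\min\Big(\frac{(\partial Y)^2}{|Y|+\zeta},|\partial Y|\Big).$$

For both kinds of copy, $(|Y|+\zeta)/\theta\le C(\lambda+z_b)/\eta$. Let $B_b=\partial\Psi(Y_b)-\langle\nabla\Psi(Y_b),\partial Y_b\rangle\ge0$, with the gradient taken at time $t-1$. The remaining terms are then at most

$$\frac C\eta\sum_{t,v,b}W_{t-1}(b)\,(\lambda+z_{b,t-1})\,B_b.\tag{11}$$

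We pay for (11) with the potential

$$\Phi=\ln\sum_be^{y_b},\qquad y_b=-\Big(1-\frac1\lambda\Big)z_b+\frac{\Psi(Y_b)}{2\lambda^2\delta_i}.$$

Note that $-(1-1/\lambda)z_b\le y_b\le-(1-2/\lambda)z_b$. There are at most $e^{3\lambda}$ tuples, and $Z:=\sum_be^{-z_b}\ge e^{-6}$ by (5). Thus $-6\le\Phi\le3\lambda$. Hölder's inequality gives $e^\Phi\le e^6Z^{1-2/\lambda}\le CZ$. Also, (5) gives $W(b)\le Ce^{-z_b}/Z$. With $p_b=e^{y_b-\Phi}$, it follows that

$$W(b)(\lambda+z_b)\le C\lambda\,p_b.\tag{12}$$

In step $t$, first change the prediction while keeping $g$ and the centers fixed. By convexity, $\Phi$ changes by at least $\sum_bp_b\,\partial y_b$. This is a term of the form allowed in (2), plus $\sum_bp_bB_b/(2\lambda^2\delta_i)$.

Next, moving $g$ to $g'$ lowers $\Phi$ by at most $C\rho_t(g,g')/\delta_i$. Adding centers cannot lower it, and a purge lowers it by at most $3\lambda+6$. Every scale in the family is at least $\delta_i/2$. Summing and applying (9), we find

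$$\sum_{t,v,b}p_bB_b\preceq C\lambda^2\mathcal D.$$

Together with (11) and (12), this proves (10).

**Movement of the distributions.** In (3), first update the copies and then the distributions. The second update changes the exact part by at most $\rho_t(g,g')$. It changes the errors by at most $C\eta\sum_{i<j}\delta_i\|\partial\nu_i\|$. Hence

$$S_j:=\sum_{t,v,w}\mu_{j,t-1}(v,w)\,|\partial e_j(v,w)|\preceq\mathcal D+C\eta\sum_iR_i+\sum_{i\le j}N_{(i,j)}.\tag{13}$$

Let $I=\ln\sum_{w\in\mathcal C_j}e^{-e_j(v,w)/\delta_j}$, which lies in $[-3,\lambda+1]$. Consider a step without a purge, and put $s=\sum_w\mu_{j,t-1}(v,w)|\partial e_j|/\delta_j$. Jensen's inequality gives $\partial I\ge-s$. Each old probability is multiplied by $\exp(-\partial e_j/\delta_j-\partial I)$, so

$$\tfrac12\|\partial\mu_j\|\le s+(\partial I)_+\le2s+\partial I.$$

In a step with a purge, $\|\partial\mu_j\|\le2\,\partial I+C\lambda$. Thus $R_j\preceq4S_j+C\mathcal D$ by (9). Substituting (10) and (13) gives

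$$R_j\preceq\frac{C\lambda^4}{\eta}\mathcal D+C\eta\Big(\sum_iR_i+\lambda R_j\Big).$$

Sum over $j$. Because $\eta\lambda=c$ is small, the last term is absorbed by the left side, leaving

$$\sum_jR_j\preceq C\lambda^6\mathcal D.\tag{14}$$

The same two updates apply to (4), with one additional observation. A pair that has just lost its weight has error at most $C\eta\delta_i+C\|\partial[Y_b]_i\|$, because its tolerances change only when its copy changes. Therefore

$$\mathrm{Var}(\widetilde F)\preceq2\mathcal D+C\eta\sum_iR_i+C\sum_iN_{(i)}\preceq C\lambda^5\mathcal D.\tag{15}$$

**Removing the additive error.** The term $\delta_0$ in (8) must be removed, since traffic is unbounded. For $x\in\mathbb R^V$, let $y$ minimize

$$\tfrac12\|y-x\|_2^2+\gamma\sum_{\{u,v\}}|y_u-y_v|.$$

Optimality gives $x_u-y_u=\gamma\sum_ws_{uw}$, where $s_{uw}=-s_{wu}$ is a subgradient of $|\cdot|$ at $y_u-y_w$. This has three consequences.

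1. We have $|y_u-x_u|\le n\gamma$.
2. If $y_u>y_v$, monotonicity of subgradients gives $x_u-x_v\ge y_u-y_v+2\gamma$. Hence $|y_u-y_v|\le(|x_u-x_v|-2\gamma)_+$.
3. For two inputs, $\|y-y'\|\le\|x-x'\|$. To see this, sum the optimality conditions over $J=\{u:y_u>y_u'\}$. Terms inside $J$ cancel, and $s_{uw}\ge s'_{uw}$ for $u\in J$, $w\notin J$. So $\sum_J(y-y')\le\sum_J(x-x')$. Then exchange the two inputs.

Call $x\mapsto(y-2n\gamma)_+$ *cleaning*, with $\gamma=C\lambda^2\delta_0$ for a large $C$. Let $q$ be $\widetilde F$ with each coordinate cleaned.

Since $\|F(g)-F(v_t)\|\le2\delta_0$, (6) and property 1 give (T1). If $\rho(u_t,v_t)\le\delta_0$, then (8) and property 2 give $q(u)=q(v)$. Otherwise they give $\|q(u)-q(v)\|\le C\rho(u_t,v_t)$. With (15) and property 3, this proves (T2).

To define $r$, let $L_j=6\lambda^2\delta_j$. Let $\chi_j$ be the tent function with support $[L_j/2,2L_j]$ and peak $\chi_j(L_j)=L_j$. Then $\sum_{j=1}^\lambda\chi_j(L)\ge L-L_1$ for $0\le L\le2$. At most two tents are nonzero at any point, and their absolute slopes sum to at most $3$.

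Let $r$ be the cleaning of $\sum_{j=1}^{\lambda}\chi_j(\|q(v)\|)\nu_j(v)$, with the copies of $\bot$ merged. We check (T3).

- An active scale has $\|q(v)\|>3\lambda^2\delta_j$, and its centers lie within $3\lambda\delta_j$ of $v_t$. Cleaning only decreases nonnegative coordinates, so the support bound holds.
- Cleaning removes at most $3n\gamma$ from each of at most $2(Q+1)$ coordinates, so the mass bound holds.
- The distance bound follows from (7), (T2) and property 2, as it did for $q$.
- Finally, $\mathrm{Var}(r)\le3\mathrm{Var}(q)+24\lambda^2\sum_jR_j\preceq C\lambda^8\mathcal D$ by (14).

This proves the Proposition. ∎

### 2.2 The Algorithm's Strategy

At each internal node $A$, call one child with the most leaves *heavy* and the others *light*. The number $\ell(A)$ of light edges above any node is at most $\log_2m$.

A *forecast* at time $t$ consists of a distribution $p_x$ on $M$ for each $x\in P_t\setminus\{\bot\}$, together with a soft prediction $(\rho^A,F^A)$ for each internal node. We require

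$$F^A(x)=(p_x(B))_{B\text{ a light child of }A},\qquad \rho^A(x,\bot)=\|F^A(x)\|.$$

Forecasts form a polytope $\mathcal K_t$ with a linear description of polynomial size, using auxiliary variables for the norms. From now on $\pi_t$ denotes the whole forecast.

An offline solution $X$ defines a forecast $\pi^X$. Each $p_x$ is a point mass, and $\rho^A(x,y)=\mathbf 1[F^A(x)\ne F^A(y)]$. This indicator is nonzero only on the two paths descending from the lowest common ancestor. Hence $\sum_AD_A\rho^A(x,y)$ is at most three times the corresponding tree distance.

Run a tracker at every internal node, with $\lambda=O(\log(nm))$ large enough that $\lambda\ge4\log_2m$ and $\tau\le1/(4m)$. Put $\alpha_A=\frac32(1-1/\lambda)^{-\ell(A)}\le2$. Let $\tau_A\le\frac12$ be $2\tau$ times the number of internal nodes in the subtree of $A$.

For each object $v$ we send a unit flow $\varphi$ down from the root. At node $A$, set

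$$u_B=(\alpha_Bq^A(v)_B-\tau_B)_+\ \text{ for light children }B,\qquad u=\sum_Bu_B.$$

A light child receives $u_B\min(1,\varphi(A)/u)$, interpreted as $0$ if $u=0$. The heavy child $H$ receives $(\varphi(A)-u)_+$.

With $p=p_{v_t}$, we claim that $\varphi(A)\le(\alpha_Ap(A)-\tau_A)_+$ at every node. This holds at the root, and at light children by (T1). For the heavy child, (T1) gives

$$u\ge\alpha_A\big(p(A)-p(H)\big)-2\tau-\sum_{B\text{ light}}\tau_B.$$

The claim follows because $\alpha_H=\alpha_A$ and $\tau_A=2\tau+\tau_H+\sum_B\tau_B$. In particular, $\varphi(a)\le2p(a)$ at every site.

Each object descends the tree by applying clocks to the flows on the children of its current node. Clocks are independent between nodes and shared by all objects and times. The object reaches $A$ with probability $\varphi(A)$.

Consider two flows $\varphi,\varphi'$ built from $q,q'$, and let $E_A=\sum_B|\varphi(B)-\varphi'(B)|$ over all children of $A$. By (1), the two descents split at $A$ with probability at most $E_A$. The splitting rule is $1$-Lipschitz in the incoming flow and $2$-Lipschitz in $(u_B)$, so

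$$E_A\le|\varphi(A)-\varphi'(A)|+4\|q^A-q'^A\|.$$

Since node weights at least halve, the expected distance between the two chosen sites is at most

$$\sum_AD_AE_A\le8\sum_AD_A\|q^A-q'^A\|.$$

Apply this to two objects at one time, and to one object at consecutive times. By (T2), every forecast sequence independent of the clocks satisfies

$$\mathbb E_{\rm clocks}[\mathrm{ALG}]\preceq\sum_t\langle\mathcal L_t,\pi_t\rangle+\beta,\tag{16}$$

where $\mathcal L_t$ is the linear functional

$$\langle\mathcal L_t,\pi\rangle=2\sum_{v,a}f_t(v,a)p_{v_t}(a)+C\sum_AD_A\Big(\sum_{u,v}\omega_t(u,v)\rho^A(u_t,v_t)+\lambda^5\sum_v\rho^A(v_{t-1},v_t)\Big).$$

### 2.3 Sensitivity of the Strategy to Prediction Errors

Fix an offline solution $X$, and let $\pi_0$ describe the known initial placement. Let $H_t$ be the functionals implicit in (16), and put $\mathcal S_t=\mathcal L_t+H_{t-1}-H_t$. Summation by parts gives

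$$\mathbb E_{\rm clocks}[\mathrm{ALG}]\le\sum_t\langle\mathcal L_t,\pi^X\rangle+\sum_t\langle\mathcal S_t,\pi_t-\pi^X\rangle+\beta'.\tag{17}$$

The boundary term $\langle H_T,\pi_T-\pi^X\rangle$ is bounded independently of $T$ and is included in $\beta'$.

The second sum bounds the whole effect of prediction errors. It has mean zero when $\pi_t$ is the conditional expectation of $\pi^X$. Moreover, $\mathcal S_t$ does not depend on $X$, so the algorithm can compute $\mathcal S_t(\pi)$ for any candidate $\pi\in\mathcal K_t$. This lets it control the sum by defensive forecasting [18,19].

At time $t$, run $k$ steps of the projected iteration

$$\pi^{(i+1)}=\mathrm{Proj}_{\mathcal K_t}\Big(\pi^{(i)}-\frac{D}{G\sqrt k}\,\mathcal S_t(\pi^{(i)})\Big),$$

where $D$ bounds the Euclidean diameter of $\mathcal K_t$ and $G$ bounds $\|\mathcal S_t\|_2$. Expanding $\|\pi^{(i+1)}-\pi\|_2^2$ and summing shows that

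$$\frac1k\sum_{i=1}^k\langle\mathcal S_t(\pi^{(i)}),\pi^{(i)}-\pi\rangle\le\frac{DG}{\sqrt k}\qquad\text{for all }\pi\in\mathcal K_t.$$

No continuity of $\mathcal S_t$ is needed. Take $k=\lceil(DGt^2)^2\rceil$, and let $\pi_t$ be a uniformly random iterate. These forecasts do not depend on the clocks.

The second sum in (17) now has expectation at most $\sum_tt^{-2}<2$. Averaging the first sum over the random tree gives the bound in Theorem 1. The number of lazy copies, the number of iterations and $2^\lambda$ are all polynomially bounded as claimed. This proves Theorem 1. ∎

### 2.4 Sites with Capacities

With capacities, shared clocks may send too many objects to one site. We will let objects share clocks only when they are predicted to be together.

**Reduction to correct predictions.** It suffices to prove $\mathbb E[\mathrm{ALG}]\le R\,\mathbb E[\mathrm{OPT}]+\beta$ for every known, finitely supported distribution on request sequences, with the same $R$ and $\beta$. Sequences can be padded to equal length with empty requests.

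The minimax theorem then gives one randomized algorithm for any finite set of sequences. Deterministic algorithms form a product of finite sets, so the probability measures on them form a compact set. Each sequence imposes a closed condition. Hence one randomized algorithm works for all sequences.

Fix such a distribution, and let $X$ be an optimal solution for the sampled sequence. For $x=v_s$ write $X_x=X_s(v)$. Let $h=O(\log2\Delta)$ bound the depth of the tree, and put $\vartheta_i=(\lambda m)^{-i}$. Take $\lambda=O(\log^2(nm\Delta))$ large enough that $\lambda\ge14h$ and $\tau\le\vartheta_h/\lambda$.

Round the node weights up to powers of $\kappa=C_1\lambda^8$, for a large constant $C_1$, and merge adjacent nodes of equal weight. This stretches distances by at most $\kappa$.

**The strategy.** For every point $x\ne\bot$, we define indicators $I_x(A)$ from the top down, starting with $I_x(\text{root})=1$. They satisfy $I_x(A)\le\mathbf 1[X_x\in A]$. At an internal node $A$ we do the following.

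1. Let $\sigma_x^A$ be the child containing $X_x$ if $I_x(A)=1$, and $\bot$ otherwise. Set $\sigma_\bot^A=\bot$. Run a first tracker on the correct predictions for the vectors $(\mathbf 1[\sigma^A_x=B])_B$.
2. Add weight $(\tau-\|r_t(v)\|)_+$ at $\bot$ to its output $r_t(v)$, obtaining $\bar r_t(v)$. Select a *leader* $c(v_t)\in P_t$ from $\bar r_t(v)$, using a fixed set of leader clocks at $A$.
3. For each child $B$, set
$$I_x(B)=\mathbf 1[\sigma^A_x=\sigma^A_{c(x)}=B],\qquad G^A_x(B)=2I_x(B)-\mathbf 1[\sigma^A_{c(x)}=B].$$
4. Run a second tracker on the correct predictions for the vectors $G_x^A$. If $q$ is its output, let $\bar q^A_B=(q_B-\vartheta_{\mathrm{depth}(B)})_+$.

All predictions are computed with the leader clocks held fixed. An object at $A$ selects a child from $\bar q^A$, using an independent set of *child clocks* for each pair of node and leader.

**Rent.** Write $p_v(A)=\Pr_t[I_{v_t}(A)=1]$ and $L=p_v(A)$. By (T1) and (T3),

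$$L\le6\|\bar r_t(v)\|,\qquad \Pr\nolimits_t[\sigma^A_{c(v_t)}\ne\bot]\le2L.\tag{18}$$

We have $\mathbb E_tG^A_{v_t}(B)\le p_v(B)$, so $\bar q_B^A\le p_v(B)$. For the same reason, if $v$ can reach $A$ then $L\ge\vartheta_{\mathrm{depth}(A)}\ge\lambda\tau$.

In that case no weight is added in step 2, and $\Pr_t[\sigma^A_{v_t}\ne\sigma^A_{c(v_t)}]\le L/\lambda$. Thus $\sum_B\mathbb E_tG^A_{v_t}(B)\ge(1-3/\lambda)L$. Then (T1) and (18) give $\|\bar q^A\|\ge(1-7/\lambda)L$, so the descent is well defined. Multiplying transition probabilities gives, for every descendant $B$ of $A$,

$$\Pr[v\text{ reaches }B\mid v\text{ reaches }A]\le2p_v(B)/p_v(A).\tag{19}$$

The expected rent is therefore at most $2\,\mathbb E\,\mathrm{Rent}(X)$.

**Communication and movement.** For values $Y_x$ attached to the points, define

$$\mathrm{cut}(Y)=\mathbb E\sum_t\Big(\sum_{u,v}\omega_t(u,v)\mathbf 1[Y_{u_t}\ne Y_{v_t}]+\sum_v\mathbf 1[Y_{v_{t-1}}\ne Y_{v_t}]\Big).$$

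Let $a_A=\mathrm{cut}(\sigma^A)$ and $b_A=\mathrm{cut}(G^A)$.

If $G_x^A\ne G_y^A$, then either $\sigma_x^A\ne\sigma_y^A$, or the leaders differ and one of them has $\sigma^A\ne\bot$. For changes over time it suffices to count new leaders twice, because every old leader except the first was once new.

The leader clocks at $A$ do not affect the first tracker at $A$. So (1) and (18) bound the expected contribution of each pair through its leaders by $C\,\mathbb E\|\bar r-\bar r'\|$. By (T3),

$$b_A\le C\lambda^8(a_A+n\lambda).\tag{20}$$

Now let $B$ be an internal child of $A$. If $\sigma_x^B\ne\sigma^B_y$, then either $B$ is the lowest common ancestor of $X_x$ and $X_y$, or $I_x(B)\ne I_y(B)$. The latter implies $G_x^A\ne G_y^A$ and happens for at most two children. Writing $\mathrm{OPT}_T$ for the cost of $X$ in the tree, we get

$$\sum_AD_Aa_A\le\mathbb E\,\mathrm{OPT}_T+\frac2\kappa\sum_AD_Ab_A.$$

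By (20) and the choice of $\kappa$, it follows that $\sum_AD_Aa_A\le2\,\mathbb E\,\mathrm{OPT}_T+\beta$.

Consider two descents. If their leaders at $A$ agree, (1) and (19) show that they split at $A$ with probability at most $4\|\bar q^A-\bar q'^A\|$. If their leaders differ, this probability is at most $2L$, which is bounded on average as in (20). By (T2), expected communication and movement together are at most

$$C\sum_AD_A(\lambda^5b_A+\lambda^8a_A)+\beta\le\lambda^{O(1)}\,\mathbb E\,\mathrm{OPT}_T+\beta'.$$

**Loads.** Fix the requests, the leader clocks, a time $t$ and a site $a$ with $k=k_a>0$. Sites of capacity zero are never reached. Let $A_0,A_1,\dots$ be the path from the root to $a$.

Let $Y_i$ be the sum, over objects that reach $A_i$, of their probability of continuing to $a$. The last $Y_i$ is the load of $a$, and $Y_0\le2k$ by (19). Given the choices above $A_i$, the variable $Y_{i+1}$ is a sum of independent terms, one for each leader, with total mean $Y_i$.

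Each term is at most $4k$. Indeed, fix a leader $c$ and let $E=\{\sigma_c^{A_i}=A_{i+1}\}$. An object $v$ with this leader can enter $A_{i+1}$ only if $\mathbb E_tG^{A_i}_{v_t}(A_{i+1})>0$, that is, only if $p_v(A_{i+1})>\Pr_t[E]/2$. Also $p_v(a)\le\Pr_t[X_t(v)=a,\ E]$. By (19), the term is at most

$$4\sum_v\Pr\nolimits_t[X_t(v)=a\mid E]\le4k.$$

We will need to condition on the child clocks of up to two leaders at each node. These add at most $8k$ per level. Using $e^z\le1+z+z^2$ on $[0,1]$, we get for $0\le4ks\le1$,

$$\mathbb E[e^{sY_{i+1}}\mid\text{choices above }A_i]\le\exp\big(8ks+(s+4ks^2)Y_i\big).$$

Iterate upward from $s=1/(16kh)$. The parameter at most doubles, so even under this conditioning,

$$\Pr[\text{load of }a>16khu]\le e^{2-u}.\tag{21}$$

Take $u=4+\ln(nm\Delta)$ and $\xi=16hu$. Run independent copies of the child clocks. At each time, use the first copy that respects augmentation $\xi$ at every site. Each copy fails with probability at most $1/2$. So expected rent, communication and movement within copies at most double.

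It remains to pay for switching between copies. A switch has probability at most twice the probability that one copy fails at exactly one of the times $t-1$ and $t$. That event requires some object $v$ to move in the copy.

The move of $v$ is determined by the child clocks of at most two leaders per node. By (21), a switch therefore has probability at most $4me^{2-u}\sum_v\Pr[v\text{ moves}]$. It costs at most $n\Delta$, so switching adds at most the expected movement of one copy.

Averaging over the tree costs a factor $O(\kappa\log m)$. This proves Theorem 2. ∎

### 2.5 The Adversary's Strategy

We use three known lower bounds for metrical task systems on $N$ states. Deterministic algorithms have ratio at least $2N-1$ [8]. Randomized algorithms have ratio $\Omega(\log N)$ on every metric, and $\Omega(\log^2N)$ on some metrics [10]. Taking one object already gives $\Omega(\log^2m)$ for our problem.

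Dependence on $n$ is also necessary, even with two sites $\{0,1\}$ and no capacities. Write a placement as $x_1,\dots,x_n$, and set $x_0=0$ and $x_{n+1}=1$. Call $i\in\{0,\dots,n\}$ a *cut* if $x_i\ne x_{i+1}$.

Given a task $(c_0,\dots,c_n)$ on the line $\{0,\dots,n\}$, the adversary charges $c_i$ for each cut $i$. This is a legal request, using rents for the two end cuts and traffic for the others. Placements with one cut reproduce every solution on the line at the same cost.

Conversely, any placement algorithm gives an algorithm on the line. Stay at one cut, and keep the other cuts in matched pairs. Moving one object toggles two adjacent cuts, and we respond as follows.

- If two cuts appear, match them.
- If a cut shifts, it keeps its role.
- If two matched cuts vanish, match any partners they leave behind.
- If our cut vanishes with another, move to that cut's partner.

In each case our movement, plus the change in the total length of the matching, is at most $1$. So the line algorithm costs no more than the placement algorithm.

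Thus every deterministic algorithm has ratio at least $2n+1$, and every randomized algorithm has ratio $\Omega(\log n)$.

## 3 Conclusions

Soft predictions can guide any number of coupled rent-or-buy decisions on any network. Their errors enter the cost through a linear test that the algorithm can compute, so it can generate its own predictions and keep the guarantee on every input.

Without capacities, the optimal worst-case randomized ratio lies between $\Omega(\log n+\log^2m)$ and $O(\log m\,\log^5(nm))$. We have not determined the best exponents. With capacities, we leave open whether constant augmentation suffices on every network, and whether Theorem 2 has an efficient implementation.
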